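\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\incN}{\texttt{inc}}
\newcommand{\decN}{\texttt{dec}}
\newcommand{\posN}{\texttt{pos}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Small Abstractions for Convex Neural Networks\\ of Any Depth and Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Abstraction replaces a neural network with a smaller over-approximation.
How small can an accurate abstraction be? We study this question for
input-convex ReLU networks on a $d$-dimensional box, and prove bounds that
are independent of the depth, the width and the weights. Accuracy is the
fraction of the gap between the interval bound and the true output that the
abstraction closes at every input, up to $\delta$ times the interval's width.
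A randomized polynomial-time algorithm turns any such network, with high
probability, into a convex abstraction with one hidden layer and
$\tilde O(d^2\log(1/\delta))$ neurons that closes an $\Omega(1/\log d)$
fraction of the gap. This fraction is optimal for one hidden layer with
non-negative weights. There also exists an abstraction, not necessarily
convex, that closes a $1-\eps$ fraction with
$(d/\eps)^{O(\log(\eps^{-1}\log d))}\log(1/\delta)$ neurons. In contrast,
standard neuron merging can require $2^{\Omega(d)}$ neurons, and so can any
method once convexity is dropped. As an application, every deep submodular
function on $n$ elements is within a factor $O(\log n)$ of a coverage
function, and has a $(1+\eps)$-approximate sketch of size $\poly(n/\eps)$.
\end{abstract}

\section{Introduction}

Formal verification of deep neural networks (DNNs) is
NP-complete~\cite{reluplex}, and its cost grows quickly with the number of
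neurons. Elboher, Gottschlich and Katz~\cite{egk} proposed to verify a
smaller \emph{abstract} network $\bar N$ whose output is never below that of
the original network $N$. They classify neurons by the signs of their
outgoing weights and by their effect on the output, merge neurons of the
same class, and refine the result when it is too coarse. Their experiments
suggest that many neurons are unnecessary for verification.

It is natural to ask whether an accurate abstraction always exists whose
size is governed by the number of inputs, however large $N$ is. The
compression theorems that we know of do not settle this. They measure the
error against a norm of the weights, or assume bounds on the
weights~\cite{ew,wwz}. Such norms can exceed the range of the network by an
arbitrary factor.

In this work we answer the question for \emph{convex} networks~\cite{icnn}.
In the terminology of~\cite{egk}, these are the networks whose hidden neurons
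are all \posN{} and \incN{}. Their depth, width, biases and input weights are
arbitrary. Let interval propagation on a box give the output interval
$[U-W,U]$. The constant $U$ is a trivial abstraction, and it leaves a gap of
$U-N(x)$ at the input $x$. We ask for an abstraction that closes a given
fraction of this gap at every input, up to an error $\delta W$ that affects
the size only logarithmically.

The proof has three ingredients. First, we truncate each input's
contribution at the point where that input saturates a neuron by itself.
This leaves the function unchanged and removes all dependence on the weights.
Second, we merge neurons by \emph{adding} their incoming weights. We schedule
the merges so that each contribution is moved only $O(\log d)$ times,
whatever the depth. Third, a refinement step removes a constant fraction of
the remaining relative error, at a polynomial cost in size.

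Our contributions are as follows.
\begin{enumerate}
\item[(i)] Every convex network has a convex abstraction with one hidden
layer and $\tilde O(d^2\log(1/\delta))$ neurons that closes an
$\Omega(1/\log d)$ fraction of the gap. A randomized polynomial-time
algorithm finds one with high probability (Theorem~\ref{thm:coarse}).
\item[(ii)] Every convex network has an abstraction of size
$(d/\eps)^{O(\log(\eps^{-1}\log d))}\log(1/\delta)$ that closes a $1-\eps$
fraction (Theorem~\ref{thm:fine}). For fixed $\eps$ and $\delta$ this is
$d^{O(\log\log d)}$. The result is existential, and the abstraction need not
be convex.
\item[(iii)] The fraction in (i) is optimal for one hidden layer with
non-negative weights. Exponential size is necessary if we allow one \decN{}
neuron, measure error against the true range, or use only the merging
operator of~\cite{egk} (Propositions~\ref{prop:log} and~\ref{prop:exp}).
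\item[(iv)] Deep submodular functions of any depth are within a factor
$O(\log n)$ of coverage functions, which is tight, and have sketches of
polynomial size (Theorem~\ref{thm:dsf}).
\end{enumerate}

Section~\ref{sec:background} gives the background.
Section~\ref{sec:abstraction} constructs the initial abstraction, and
Section~\ref{sec:refinement} refines it. Section~\ref{sec:limits} contains
the lower bounds and the application. We discuss related work in
Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

\section{Background}\label{sec:background}

\subsection{Neural Networks}

A network is a directed acyclic graph with $d\ge2$ inputs and one output.
Each hidden neuron applies $\sigma(z)=\max(0,z)$ to an affine function of
earlier nodes. The output is an affine function of the other nodes. The
\emph{size} of a network is its number of hidden neurons. Logarithms are to
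base 2, and $e_i$ denotes the $i$-th unit vector.

Following~\cite{egk}, a hidden neuron is \posN{} if its outgoing weights are
non-negative. It is \incN{} if raising its value cannot lower the output, and
\decN{} if raising its value cannot raise the output. We call a network
\emph{convex} if all its hidden neurons are \posN{}, and hence also \incN{}.

\subsection{Verification and Abstraction}

A verification query asks whether some $x$ that satisfies an input property
has $N(x)>c$. We assume that the property confines $x$ to a box, which we
normalize to $[0,1]^d$. Interval propagation computes bounds for each node
from the bounds of its predecessors. We write $[U-W,U]$ for the resulting
output interval. We assume $W>0$, since otherwise $N$ is constant.

\begin{definition}
A network $\bar N$ is a \emph{$(\gamma,\delta)$-abstraction} of $N$ if
\[
 N(x)\ \le\ \bar N(x)\ \le\ U-\gamma\,(U-N(x))+\delta W
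 \qquad\text{for all }x\in[0,1]^d .
\]
\end{definition}

One abstraction serves all input properties within the box. If $N^*$ is the
maximum of $N$ under a property, then the maximum of $\bar N$ lies between
$N^*$ and $N^*+(1-\gamma)(U-N^*)+\delta W$. When all weights are
non-negative, $U$ is the true maximum on the box and $W$ is the true range.
In general, interval bounds can be loose, and the guarantee is
correspondingly weaker.

\section{Network Abstraction}\label{sec:abstraction}

\subsection{Preprocessing}

We first describe each neuron by its distance from its upper bound. Suppose
that a neuron has weighted sum $z$, with interval upper bound $Z$. Then
\[
 \sigma(Z)-\sigma(z)=\min\{\sigma(Z),\,Z-z\}.
\]
In a convex network, $Z-z$ is a non-negative combination of the distances of
earlier neurons and of the quantities $1-x_i$ and $x_i$. Put $n=2d$. A
\emph{cap network} has inputs $y\in[0,1]^n$ and nodes $\min\{b,z\}$, where
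the \emph{cap} $b$ is a non-negative constant and $z$ is a non-negative
linear combination of earlier nodes. We have obtained a cap network $F$ with
\begin{equation}\label{eq:slack}
 U-N(x)=F(\one-x,\,x),\qquad F(\one)=W .
\end{equation}
The second equation holds because setting $y=\one$ reproduces the interval
lower bounds. We give the output node the cap $W$, which has no effect. Our
task is now to approximate $F$ from below.

Next, we unfold $F$ into a tree, rooted at the output, by duplicating shared
nodes. We push the edge weights down to the leaves using
$w\min\{b,z\}=\min\{wb,wz\}$, and delete subtrees that are identically zero.
An internal node $v$ now computes
\[
 F_v=\min\Big\{b_v,\ \sum_{c\text{ child of }v}F_c\Big\}.
\]
A leaf $\ell$ has a \emph{type} $i$ and a \emph{supply} $r_\ell y_i$. A
\emph{flow} assigns to each leaf an amount between zero and its supply, so
that the total below each node respects its cap. By induction, $F_v$ is the
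largest total of a flow in the subtree of $v$.

The supplies can be far larger than the caps, so we truncate them. Let
$t_{v,i}$ be the least $t\le1$ with $F_v(te_i)=b_v$, or $1$ if there is none.
For a leaf $\ell$ of type $i$, let $t_\ell>0$ be the minimum of $t_{v,i}$
over its ancestors. Define its \emph{mass} and its \emph{fill} by
\[
 m_\ell=r_\ell t_\ell,\qquad \xi_\ell(y)=\min\{1,\,y_i/t_\ell\}.
\]
Let $m_v$ be the total mass below $v$, and let $\phi_i(t)=F(te_i)$. For
example, in $\min\{1,100y_1+y_2\}$ both leaves get mass 1, and their fills
are $\min\{1,100y_1\}$ and $y_2$.

\begin{lemma}\label{lem:pre}
Replacing each supply with $m_\ell\xi_\ell(y)$ does not change $F$ on
$[0,1]^n$. The new supplies of type $i$ sum to $\phi_i(y_i)$, and
$m_v\le nb_v$ for every internal node $v$.
\end{lemma}

\begin{proof}
By continuity, $F_v(te_i)=\sum_cF_c(\min\{t,t_{v,i}\}e_i)$. Induction gives
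\begin{equation}\label{eq:single}
 F_v(te_i)=\sum_\ell r_\ell\min\{t,t_\ell^v\}.
\end{equation}
Here $\ell$ ranges over the leaves of type $i$ below $v$, and $t^v_\ell$ is
defined like $t_\ell$, using only the ancestors up to and including $v$. At
the root, this is the claim about $\phi_i$. At a general node, it shows that
the mass of each type is at most $b_v$, so $m_v\le nb_v$.

Fix $y$, and call $v$ \emph{full} if $t_{v,i}<y_i$ for some $i$. A leaf with
no full ancestor keeps its supply. Let $v$ be full because of type $i$, with
no full node above it. The new supplies of type $i$ below $v$ are then
$r_\ell\min\{y_i,t^v_\ell\}$. By~\eqref{eq:single}, applied at $v$ and at its
descendants, they form a flow of total $b_v$. So $v$ has the value $b_v$ both
before and after the change. Evaluating upwards from these nodes and from
the unchanged leaves proves that $F$ is unchanged.\qed
\end{proof}

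Raising a supply raises the root value by at most the same amount. Hence
every cap network satisfies
\begin{equation}\label{eq:lip}
 0\le F(y)-F(y')\le\sum_i\big(\phi_i(y_i)-\phi_i(y_i')\big)
 \qquad\text{whenever }y'\le y .
\end{equation}
We call a tree with leaf masses and caps \emph{balanced} if $m_v\le nb_v$ at
every internal node.

\subsection{Merging}

Our merging operator rests on the inequality
$\min\{1,a+a'\}\le\min\{1,a\}+\min\{1,a'\}$ for $a,a'\ge0$. In terms of the
original neurons, it reads
\[
 \sigma(z)+\sigma(z')\le1+\sigma(z+z'-1)\qquad(z,z'\le1).
\]
Merging in this way lowers the total outgoing weight. Once that weight is at
most the cap of the next node, the cap can be removed. The difficulty is thatmerging loses value whenever both neurons contribute, and the number of caps
along a path is unbounded. We control the loss through the order of merging.

Fix a balanced tree with arbitrary fills $\xi_\ell\in[0,1]$, and supplies
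$m_\ell\xi_\ell$. Let $\Lambda=\lceil\log(2n)\rceil$ and $\rho_0=16\Lambda$.
The \emph{rank} of an internal node $u$ is
\[
 j(u)=\max\{0,\lceil\log(2m_u/b_u)\rceil\}\le\Lambda .
\]
A \emph{bundle} $B$ is a multiset of leaves. It represents the neuron
$g_B=\min\{1,\xi_B\}$, where $\xi_B=\sum_{\ell\in B}\xi_\ell$. Each leaf
$\omega$ owns a \emph{slot} $(\omega,j)$ at every \emph{level}
$j=0,\dots,\Lambda$. This slot has weight $2^{-j}m_\omega$ and holds a random
bundle. Initially, $(\omega,0)$ holds $\{\omega\}$ and all other slots are
empty. We apply Alg.~\ref{alg:merge} to the internal nodes, children before
parents. The algorithm does not look at the fills.

\begin{algorithm}
\caption{Merge$(u)$}\label{alg:merge}
\begin{algorithmic}[1]
\STATE $j\leftarrow j(u)$
\FOR{every leaf $\omega$ below $u$ and every $i<j$, repeating $2^{j-i}$ times}
\STATE draw a leaf $\omega'$ below $u$ with probability $m_{\omega'}/m_u$
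\STATE add an independent copy of the bundle in $(\omega',i)$, called a
\emph{guest}, to the \emph{host} slot $(\omega,j)$
\ENDFOR
\STATE empty all slots below $u$ whose level is less than $j$
\end{algorithmic}
\end{algorithm}

Let $G_v$ be the sum, over the slots below $v$, of the slot's weight times
$\E g_B$, taken just after $v$ is processed. For a leaf,
$G_\ell=m_\ell\xi_\ell$.

\begin{lemma}\label{lem:merge}
For all fills and every internal node $v$,
\[
 F_v/\rho_0\ \le\ G_v\ \le\ \min\Big\{b_v,\sum_cG_c\Big\}.
\]
In particular, $G_v\le F_v$.
\end{lemma}

\begin{proof}
After $v$ is processed, only slots of level at least $j(v)$ are in use. Their
total weight is at most $2^{1-j(v)}m_v\le b_v$, so $G_v\le b_v$. With
$j=j(v)$, the hosts have total weight $2^{-j}m_v$, and each receives
$2^{j-i}$ guests of level $i$. Thus the bundle in $(\omega',i)$ is copied
with expected total weight $2^{-i}m_{\omega'}$, which is its former weight.
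The merging inequality gives $G_v\le\sum_cG_c$. The same calculation shows
that the expected weighted number of occurrences of each leaf $\ell$ is
always $m_\ell$.

For the lower bound, fix a flow $f$ of total $F_v$ below $v$, and let
$\alpha=1/(8\Lambda)$. \emph{Mark} each occurrence of $\ell$ independently,
with probability $\alpha f_\ell/m_\ell\le\xi_\ell$. A bundle $B$ contains a
mark with probability at most $g_B$. For a subtree, let $M_i$ be the expected
weight of its level-$i$ slots that contain a mark. Since $f$ respects the
caps, $\sum_iM_i\le\alpha b_u$ in the subtree of any internal node $u$ at or
below $v$.

Consider the processing of such a node, with $j=j(u)\ge1$. The hosts have
total weight $H=2^{-j}m_u>b_u/4$. Just before this step, put $p=M_j/H$ and
$\mu=\sum_{i<j}M_i/H$, so that $p+\mu\le4\alpha$. The guests of a host are
independent, and their probabilities of containing a mark sum to $\mu$. The
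new value of $M_j$ is therefore at least
\[
 H\big(p+(1-p)(1-e^{-\mu})\big)\ \ge\ H\big(p+\mu(1-p-\mu)\big)
 \ \ge\ M_j+(1-4\alpha)\sum_{i<j}M_i .
\]
Consequently $\sum_i(1-4\alpha)^{-i}M_i$, taken over the subtree of $v$,
never decreases. It starts at $\alpha F_v$. After $v$ is processed,
\[
 G_v\ge\sum_iM_i\ge(1-4\alpha)^\Lambda\alpha F_v\ge\alpha F_v/2=F_v/\rho_0 .
\]
\qed
\end{proof}

\subsection{Generating an Initial Abstraction}

At the root, Lemma~\ref{lem:merge} gives a function $G=\sum_B\nu(B)g_B$,
where $\nu(B)$ is the expected weight of the slots that hold $B$. For the
fills of Lemma~\ref{lem:pre}, we have $g_B(y)=\min\{1,a_B\cdot y\}$. The
$i$-th entry of $a_B$ is the sum of $1/t_\ell$ over the leaves of type $i$
in $B$. So $G$ has one hidden layer, but that layer may be very wide. We
sample from it without constructing it.

\begin{theorem}\label{thm:coarse}
Let $N$ be a convex network with $d$ inputs, let $0<\delta\le1/2$, and let
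$\gamma=1/(144\lceil\log 4d\rceil)$. Then $N$ has a convex
$(\gamma,\delta)$-abstraction with one hidden layer of
\[
 O\big(d^2\log(1/\delta)\,\log^2(d\log(1/\delta))\big)
\]
neurons. Its weights are non-negative if those of $N$ are. A randomized
algorithm outputs such an abstraction with probability at least $1-2^{-d}$.
Its expected number of arithmetic operations is polynomial in $d$,
$\log(1/\delta)$ and the size of $N$.
\end{theorem}

\begin{proof}
\emph{Sampling distribution.} For each type $i$ that has leaves, choose
$O(\log(1/\delta))$ test points in $(0,1]$, including $1$. Choose them so
that $\phi_i+\delta W$ at most doubles on each of the intervals into which
they divide $[0,1]$. Let $K=O(n\log(1/\delta))$ be the number of resulting
pairs $(i,t)$, and define
\[
 s(B)=\frac1K\sum_{(i,t)}\frac{\xi_B(te_i)}{\phi_i(t)} .
\]
Each leaf occurs with total weight $m_\ell$, so Lemma~\ref{lem:pre} gives
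$\sum_B\nu(B)s(B)=1$. Write $G^+=G+\delta W$. Given $y$, let $t_i$ be the
first test point that is at least $y_i$. Then
\[
 g_B(y)\le\sum_i\xi_B(t_ie_i)\le Ks(B)\max_i\phi_i(t_i)
 \le2K\rho_0\,s(B)\,G^+(y).
\]
The last step uses $\phi_i(t_i)\le2(F(y)+\delta W)$ and
Lemma~\ref{lem:merge}.

Draw $k$ independent bundles with probabilities $\nu(B)s(B)$, and let
$\hat G$ be the average of the functions $g_B/s(B)$. It has mean $G$. By
Bernstein's inequality, for each fixed $y$,
\begin{equation}\label{eq:bern}
 \Pr\big[\,|\hat G(y)-G(y)|>G^+(y)/2\,\big]\le2e^{-k/(24K\rho_0)} .
\end{equation}

\emph{All inputs at once.} Divide the $i$-th axis into $O(n\log(1/\delta))$
intervals, on each of which $G^+(te_i)$ grows by a factor of at most
$1+1/(2n)$. Applying~\eqref{eq:lip} to the cap network $G$ shows that $G^+$
varies by a factor of at most $3/2$ on each cell of the product grid. Take
$k$ to be a large constant times $K\rho_0\,n\log(n\log(1/\delta))$. With
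probability at least $1-2^{-d}$, the event in~\eqref{eq:bern} occurs at no
grid point. Both $G$ and $\hat G$ are monotone, so in that case
$G^+/3\le\hat G+\delta W\le3G^+$ everywhere. Hence
$\hat F=(\hat G+\delta W)/3-\delta W$ satisfies
\[
 F/(9\rho_0)-\delta W\le\hat F\le F .
\]
Set $\bar N(x)=U-\hat F(\one-x,x)$ and use~\eqref{eq:slack}. Since
$-\min\{1,z\}=\sigma(1-z)-1$, this is a convex network with one hidden layer
of $k$ neurons. If $N$ has non-negative weights, only the variables $1-x_i$
occur, and $\bar N$ has non-negative weights too.

\emph{Running time.} The threshold $t_{v,i}$ is the same for all copies of a
neuron. By~\eqref{eq:single}, the functions $F_v(te_i)$ have breakpoints only
at these thresholds, so they can be computed in polynomial time. A tree node
is specified by its path from the root. Its mass of type $i$ is $F_v(te_i)$,
where $t$ is the least threshold for $i$ on that path. We can therefore
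compute ranks, and draw a leaf in proportion to its mass or its supply, by
walking down the tree. Let $D$ be the depth of the tree.

Suppose that we need the bundle in $(\omega,j)$ just before $w$ is processed,
where $\omega$ is drawn by mass below $w$. We visit the nodes strictly below
$w$ on the way to $\omega$. At each node of rank $j$, we generate the slot's
guests by recursive calls. We stop at the first node of rank above $j$. If
$j=0$ and we reach $\omega$, we add $\omega$ itself.

The expected number of calls that generate guests at a node $u$ below $w$ is
at most $2^{j-j(u)}m_u/m_w$. This is immediate if $j(u)\ge j$. Otherwise,
every such call was issued at the nearest ancestor $u'$ of $u$ that has
higher rank. Each generation of guests at $u'$ issues $2^{j(u')-j(u)}$ calls
of level $j(u)$, and each reaches $u$ with probability $m_u/m_{u'}$. The
bound follows by induction. A generation of guests at $u$ issues fewer than
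$2^{j(u)+1}$ calls, and $\sum_um_u/m_w\le D$. The expected total number of
calls is thus at most $1+2^{j+1}D=O(nD)$.

Finally, to sample from $\nu(B)s(B)$, choose a test pair $(i,t)$ uniformly.
Draw a leaf $\ell$ with probability $m_\ell\xi_\ell(te_i)/\phi_i(t)$. Start
with $\{\ell\}$ at level 0, and follow the ancestors $u$ of $\ell$ upwards.
\begin{itemize}
\item If $j(u)$ equals the current level, add guests as in
Alg.~\ref{alg:merge}.
\item If $j(u)$ is larger, draw a host by mass below $u$. Generate its
earlier content and its guests, with the current bundle in place of one guest
of the current level. Continue with the result, at level $j(u)$.
\end{itemize}
The guests of a given level are independent and identically distributed. By
induction along the path, the output is therefore $B$ with probability
$\nu(B)/m_\ell$ times the multiplicity of $\ell$ in $B$. Averaging over
$\ell$ and $(i,t)$ gives $\nu(B)s(B)$. This procedure invokes the previous
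one $O(nD)$ times.\qed
\end{proof}

\section{Refinement}\label{sec:refinement}

We now improve the factor $\rho_0$ to $1+\eps$, where $0<\eps\le1/2$. We
first work at a single scale: we assume that $\phi_i(1)\le\lambda$ for all
$i$, and allow an additive error of order $\eps\lambda$. By
Lemma~\ref{lem:pre}, the total mass of the tree is then at most $n\lambda$.

\subsection{Bounding the Depth}

\begin{lemma}\label{lem:depth}
There is a balanced tree of depth at most $h=\lceil n^2/\eps^2\rceil+1$, on a
subset of the same leaves, whose value $F'$ satisfies
$F-\eps\lambda\le F'\le(1+\eps)F$.
\end{lemma}

\begin{proof}
Work upwards, keeping the largest possible value $w_v$ of each node. Start
with $w_\ell=m_\ell$. At a node $v$, let $z=\sum_cw_c$. If
$z\le(1+\eps)b_v$, remove the cap and put $w_v=z$. Otherwise keep it and put
$w_v=b_v$. Each removal is equivalent to multiplying that cap by $1+\eps$.
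By monotonicity and homogeneity, all removals together raise the root value
by a factor of at most $1+\eps$.

A kept cap discards $z-b_v\ge\eps b_v\ge\eps m_v/n$, and at most $n\lambda$
is discarded in total. So the masses $m_v$ of the nodes with kept caps sum to
at most $n^2\lambda/\eps$. The leaves below more than $h-1$ kept caps thus
have mass at most $\eps\lambda$. Delete these leaves and any empty subtrees.
Contract the uncapped internal nodes other than the root. If the root is
uncapped, give it its mass as a cap. The resulting tree is balanced.\qed
\end{proof}

If no leaves remain, the zero function is an adequate approximation.
Otherwise we work with this tree, and write $m\le n\lambda$ for its mass. We
replace each fill by $\max\{\xi_\ell,\eps/n\}$, which raises the root value
by at most $\eps\lambda$. Put $V_v=F'_v/m_v$ and $\beta_v=\min\{1,b_v/m_v\}$.
Let $\E_c$ denote the average over the children of $v$, with probabilities
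$m_c/m_v$. Then
\[
 V_\ell=\xi_\ell,\qquad V_v=\min\{\beta_v,\E_cV_c\},\qquad
 \eps/n\le V_v\le1 .
\]

\subsection{Performing the Refinement Step}

A family of numbers $P_v$ is \emph{admissible with ratio $\rho$} if
\[
 P_\ell=\xi_\ell,\qquad V_v/\rho\le P_v\le\min\{\beta_v,\E_cP_c\}
\]
at all leaves $\ell$ and internal nodes $v$. This implies $P_v\le V_v$. By
Lemma~\ref{lem:merge}, the family $G_v/m_v$ is admissible with ratio
$\rho_0$.

Let $L$ be admissible, and let $\theta_v=L_v/\E_cL_c\in(0,1]$ be the
fraction of its input that $v$ lets through. We improve $L$ by raising the
contribution of each path as far as the caps on that path permit. Let
$v=v_0,v_1,\dots,v_q$ be a random path from $v$ to a leaf, with children
drawn by mass. Index quantities by their position on the path, and put
$\beta_q=L_q=\xi_q$. Define
\begin{equation}\label{eq:refine}
 P_v=\E\Big[\xi_q\min_{0\le t\le q}\frac{\beta_t}{L_t}
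 \prod_{t\le u<q}\theta_u\Big].
\end{equation}

\begin{lemma}\label{lem:refine}
If $L$ is admissible with ratio $1+\Delta$, then $P$ is admissible with ratio
$1+\frac{16}{17}\Delta$.
\end{lemma}

\begin{proof}
We have $L_v=\E[\xi_q\prod_{u<q}\theta_u]$. Keeping only the term $t=0$
in~\eqref{eq:refine} gives $P_v\le\beta_v$. Omitting that term gives
$P_v\le\E_cP_c$. It remains to bound $V_v/P_v$.

Let $Q$ be the distribution obtained by multiplying the probability of each
path by $\xi_q\prod_{u<q}\theta_u/L_v$. Put
\[
 \Gamma_t=\prod_{u<t}\theta_u^{-1},\qquad Y=\min_t\Gamma_t\beta_t/L_t .
\]
Then $\Gamma_t$ is non-decreasing in $t$, $Y\ge1$, and $P_v=L_v\E_QY$. Let
$\rho=1+\Delta$, $\kappa=1+\Delta/4$ and $p=Q(Y>\kappa)$.

Let $\tau$ be the first $t$ such that (a) $\Gamma_t\beta_t/L_t\le\kappa$, or
(b) $t<q$ and $\Gamma_{t+1}>\kappa$. Both conditions depend only on
$v_0,\dots,v_t$. If (b) never holds, then (a) holds at the leaf. So $\tau$ is
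a stopping time, and $\Gamma_\tau\le\kappa$. If $Y\le\kappa$, then (a) holds
at some $t$. There $\Gamma_t\le\kappa$, so (b) does not hold earlier, and
hence (a) holds at $\tau$.

Since $V_u\le\E_cV_c$ at every internal node $u$, we have $V_v\le\E V_\tau$.
Under $Q$, the probability of reaching $v_t$ is multiplied by
$L_t/(\Gamma_tL_v)$. We use $V_\tau\le\beta_\tau$ when $Y\le\kappa$, and
$V_\tau\le\rho L_\tau$ otherwise. This gives
\[
 V_v/L_v\le\E_Q[\Gamma_\tau V_\tau/L_\tau]\le\kappa(1-p)+\kappa\rho p
 =\kappa+\kappa\Delta p .
\]
If $p\le1/(4\kappa)$, then $V_v/P_v\le V_v/L_v\le1+\Delta/2$. Otherwise
$\E_QY\ge1+(\kappa-1)p\ge1+\Delta/(16\rho)$, and so
\[
 V_v/P_v\le\frac{\rho}{1+\Delta/(16\rho)}\le\rho-\frac{\Delta}{17}.
\]
\qed
\end{proof}

Next, we bound the cost of this step, using Boolean circuits as an
intermediate representation. Divide the $i$-th axis into at most
$\lceil n/\eps\rceil$ intervals, on each of which $\phi_i$ grows by at most
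$\eps\lambda/n$. By~\eqref{eq:lip}, $F$ varies by at most $\eps\lambda$ on
each cell of the product grid. A circuit receives a grid point, with each
coordinate's index written in unary, and outputs a number in binary.

\begin{lemma}\label{lem:circuit}
A Boolean circuit of size $(n/\eps)^{O(\log(\eps^{-1}\log n))}$ computes the
root value $V$ within a factor of $1\pm O(\eps)$ at every grid point.
\end{lemma}

\begin{proof}
Throughout, $\poly$ denotes a fixed polynomial in $n/\eps$. We use the
following principle. Suppose that each outcome of a random $[0,1]$-valued
function on the grid is computed within $\eta$ by a circuit of size $s$,
where $\eta\ge1/\poly$. Then its expectation is computed within $3\eta$ by a
circuit of size $s\cdot\poly$. Indeed, the grid has $2^{\poly}$ points. By
Hoeffding's inequality, some fixed list of $\poly$ outcomes has an average
that is within $\eta$ of the expectation at all of them.

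Let $\zeta=\eps/(1000h\rho_0)$. Consider a family $P$ that is admissible at
every grid point, with ratio $1+\Delta\le\rho_0$. Say that it has \emph{cost}
$s$ if each $P_v$ and each $\E_cP_c$ is computed within a factor of
$1\pm\zeta$ by a circuit of size $s$. These values are at least
$\eps/(n\rho_0)$, so additive accuracy $1/\poly$ suffices.

The initial family $G_v/m_v$ has cost $\poly$. The slots below $v$ have total
weight at most $2m_v$, so $G_v/(2m_v)$ is an average of functions $g_B$ and
the zero function. Each $g_B$ is a capped sum of $n$ functions of one
coordinate each, which can be capped at 1 and tabulated. The same applies to
the average over the children.

Suppose that $P$ has cost $s$. Divide the two computed values, scale the
quotient by $(1-\zeta)/(1+\zeta)$, and round down. This gives a circuit of
size $2s+\poly$ whose output $\theta_v$ satisfies
\[
 (1-5\zeta)\,P_v/\E_cP_c\le\theta_v\le P_v/\E_cP_c .
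\]
\emph{Define} $L$ from these exact outputs, by $L_\ell=\xi_\ell$ and
$L_v=\theta_v\E_cL_c$. By induction, $(1-5\zeta)^hP_v\le L_v\le P_v$. So $L$
is admissible with ratio $1+\Delta+\eps/100$. Applying~\eqref{eq:refine} to
$L$ gives an admissible family $P'$ with ratio $1+\Delta'$, where
\[
 \Delta'=\tfrac{16}{17}(\Delta+\eps/100).
\]
Each $L_v$ is the expectation of a product of at most $h+1$ factors in
$[0,1]$. It can therefore be computed to any accuracy $1/\poly$ in size
$s\cdot\poly$. The integrand of~\eqref{eq:refine} lies in $[0,1]$, because
its term $t=q$ is 1. It involves at most $h+1$ values $L_t\ge1/\poly$. A
second use of the principle shows that $P'$ has cost $s\cdot\poly$.

The accuracy $\zeta$ is the same in all rounds, so each round multiplies the
cost by the same polynomial. Starting from $\Delta=\rho_0-1$, we reach
$\Delta\le\eps$ after $O(\log(\rho_0/\eps))$ rounds.\qed
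\end{proof}

\subsection{Assembling the Abstract Network}

\begin{theorem}\label{thm:fine}
For $0<\eps,\delta\le1/2$, every convex network with $d$ inputs has a
$(1-\eps,\delta)$-abstraction, not necessarily convex, of size
\[
 (d/\eps)^{O(\log(\eps^{-1}\log d))}\cdot\log(1/\delta).
\]
\end{theorem}

\begin{proof}
We begin at the scale $\lambda$. Simulate the circuit of
Lemma~\ref{lem:circuit} by a network, using $\sigma(a+b-1)$ for conjunction
and $1-a$ for negation. Multiply its output by $m$. At grid points, the
result is within $O(\eps)(F+\lambda)$ of $F$.

To handle real inputs, divide every grid interval into $2n+1$ equal parts,
and take $2n+1$ copies of this network. In the $k$-th copy, the unary bit of
an interval is supplied by a ramp that rises from 0 to 1 across its $k$-th
part. Unless some coordinate lies strictly inside a $k$-th part, these bits
encode a corner of a cell that contains $y$. This fails for at most $n$
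copies. The median of the outputs, computed by a sorting network, is
therefore within $O(\eps)(F+\lambda)$ of $F$ everywhere. Shift and scale it
down, and divide $\eps$ by a constant. We obtain a network $H$ with
\begin{equation}\label{eq:scale}
 (1-\eps)F-\eps\lambda\le H\le F\qquad\text{on }[0,1]^n .
\end{equation}

Now drop the assumption on the scale. For $\lambda=2^{-j}W$, with
$0\le j\le\lceil\log(n/\delta)\rceil$, let $y^\lambda_i>0$ be the largest
$t\le1$ such that $\phi_i(t)\le\lambda$. After rescaling the inputs, the
assumption holds on the box $0\le y\le y^\lambda$. Let $H_\lambda$
satisfy~\eqref{eq:scale} on that box, and put
\[
 \hat F(y)=\max\Big\{0,\ \max_\lambda H_\lambda\big(\min\{y,y^\lambda\}\big)\Big\},
\]
where the minimum is taken in each coordinate. Since $F$ is monotone,
$\hat F\le F$.

Let $\mu=\max_i\phi_i(y_i)$, so that $\mu\le F(y)\le n\mu$
by~\eqref{eq:lip}. If $\mu\le\delta W/n$, then $F(y)\le\delta W$. Otherwise
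some scale satisfies $\mu\le\lambda<2\mu$. For that scale $y\le y^\lambda$,
and so $\hat F(y)\ge(1-3\eps)F(y)$. In both cases
$\hat F\ge(1-3\eps)F-\delta W$. Replace $\eps$ with $\eps/3$, and set
$\bar N(x)=U-\hat F(\one-x,x)$.\qed
\end{proof}

\section{Lower Bounds and an Application}\label{sec:limits}

\subsection{Lower Bounds}

We first show that the logarithmic loss in Theorem~\ref{thm:coarse} is
necessary for abstractions of that form.

\begin{proposition}\label{prop:log}
For $d=4^k$ there is a network with non-negative weights that has the
following property. Every $(\gamma,1/d)$-abstraction of it with one hidden
layer and non-negative weights has $\gamma\le45/k$.
\end{proposition}

\begin{proof}
Take a complete 4-ary tree whose leaves are the inputs. A neuron of height
$j\ge1$ computes $\sigma(z-2^j)$, where $z$ is the sum of its children. Then
$U=W=2^k$, and $F(y)=U-N(\one-y)$ is the tree with cap $2^j$ at height $j$.

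For an abstraction $\bar N$ as in the statement, the function
$G(y)=\bar N(\one)-\bar N(\one-y)$ has the form
$\sum_r\min\{b_r,a_r\cdot y\}$, with $a_r\ge0$ and $b_r>0$. Since $W/d\le1$,
it satisfies $\gamma F-1\le G\le F+1$. For each $r$, take a random set that
contains each $i$ independently with probability $1-e^{-a_{ri}/b_r}$. Let
$\nu$ be the sum of their distributions, weighted by $b_r$. Identifying sets
with their indicator vectors, we get
\[
 C(S):=\nu\{B:B\cap S\ne\emptyset\}
 =\sum_rb_r\big(1-e^{-a_r\cdot S/b_r}\big)\in[G(S)/2,\,G(S)] .
\]
In particular, $C(S)\le2^{j+1}$ if $S$ is the leaf set of a node of height
$j$.

Starting at $v$, recursively select two of the four children at random. Let
$q_v(B)$ be the probability that the selected leaves meet $B$. With
$s=\frac12\sum_cq_c$, inclusion--exclusion gives
$q_v=s-s^2/3+\sum_cq_c^2/12\le s$. For $\psi(q)=q+q^2/6$, it follows that
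\[
 \psi(q_v)\le\tfrac12\sum_c\psi(q_c)-q_v^2/6 .
\]
Let $A_j=2^{j-2k-1}\sum_v\int\psi(q_v)\,d\nu$, summing over the nodes of
height $j$. With these weights, the pairs $(v,B)$ with $q_v(B)>0$ have total
weight at most 1. Hence $A_0\le7/6$. The Cauchy--Schwarz inequality and
$q\ge\frac67\psi(q)$ give $A_j\le A_{j-1}-A_j^2/9$. So
$1/A_j\ge1/A_{j-1}+1/11$ whenever $A_j>0$, and $A_k\le11/k$.

A set $S$ selected from the root always has $F(S)=2^k$. Therefore
$(\gamma2^k-1)/2\le\E\,C(S)\le2^{k+1}\cdot11/k$, which proves the claim.\qed
\end{proof}

The next proposition explains why we assume convexity, why we measure error
against the interval bound, and why we need a new merging operator.

\begin{proposition}\label{prop:exp}
For all sufficiently large even $d$, the following networks exist.
\begin{enumerate}
\item[(a)] A network with one \decN{} neuron, and otherwise only \incN{}
neurons, whose $(\gamma,\delta)$-abstractions with $\gamma>\delta$ all have
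size $2^{\Omega(d)}$.
\item[(b)] A convex network $N$ with range $[0,1]$, such that every $\bar N$
with $N\le\bar N<N+1$ on the box has size $2^{\Omega(d)}$.
\item[(c)] A convex network with one hidden layer, such that every
$(\gamma,\delta)$-abstraction obtained by the merging operator of~\cite{egk}
has size at least $(\gamma-\frac52\delta)\,2^{\Omega(d)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Thresholded networks of size $s$ have VC dimension polynomial in $s$ and
$d$~\cite{gj}. For (a) and (b), it thus suffices to give a family of networks
whose abstractions must shatter $2^{\Omega(d)}$ points. Call a set of $d/2$
coordinates a \emph{half}. A random choice gives a family $\mathcal C$ of
$2^{\Omega(d)}$ halves, any two of which have a union of size at least
$5d/8$.

(a) For a non-empty family $\mathcal A$ of halves, let
\[
 N(x)=1-\sigma\Big(1-\sum_{A\in\mathcal A}\sigma(A\cdot x-d/2+1)\Big).
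\]
Here $U=W=1$. For a half $A$, we have $\bar N(A)\ge1$ if $A\in\mathcal A$,
and $\bar N(A)\le1-\gamma+\delta<1$ otherwise.

(b) For a non-empty $\mathcal A\subseteq\mathcal C$, let
$N(x)=\sum_{A\in\mathcal A}\sigma(1-8\|x-A\|_1/d)$. The distances are affine
on the box, and at most one term is positive at any point. For
$A\in\mathcal C$, we again have $\bar N(A)\ge1$ exactly when
$A\in\mathcal A$.

(c) Let $N$ be the average of $\sigma(2A\cdot x/d-1/2)$ over
$A\in\mathcal C$, so that $U=W=1/2$. The operator of~\cite{egk} takes maxima
of incoming weights and sums of outgoing weights. At $x=0.8\cdot\one$, an
original neuron has the value $0.3$, and a merged neuron has a value of at
least $0.5$. If $s$ neurons remain, then $\bar N(x)\ge U-0.2s/|\mathcal C|$.
The definition requires $\bar N(x)\le U-0.2\gamma+\delta/2$.\qed
\end{proof}

\subsection{Deep Submodular Functions}

A \emph{deep submodular function}~\cite{dsf} on $n\ge2$ elements is computed
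by a network with inputs in $\{0,1\}^n$. Each node applies a non-decreasing
concave function, vanishing at zero, to a non-negative combination of earlier
nodes. (We do not allow an additional signed linear term.) A \emph{coverage
function} has the form $C(S)=\nu\{B:B\cap S\ne\emptyset\}$ for a non-negative
measure $\nu$.

\begin{theorem}\label{thm:dsf}
Let $f$ be a deep submodular function on $n$ elements, of any depth and
width.
\begin{enumerate}
\item[(a)] Some coverage function $C$ satisfies
$C\le f\le16\lceil\log2n\rceil\,C$. The factor is optimal up to a constant.
\item[(b)] For $0<\eps\le1/2$, the $n$ singleton values and $\poly(n/\eps)$
further bits determine every value of $f$ within a factor of $1+\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each activation function is evaluated at finitely many points. On these
points it agrees with a non-negative combination of functions $\min\{b,z\}$.
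So $f$ is the restriction of a cap network to $\{0,1\}^n$. On such inputs,
a leaf of type $i$ has fill $y_i$, and each $g_B$ is a disjunction. Part (a)
follows from Lemma~\ref{lem:merge}, and its optimality from the proof of
Proposition~\ref{prop:log}.

For (b), we store one record for each positive singleton value $\lambda$. It
serves the sets whose largest singleton value is $\lambda$, on which
$f\ge\lambda$. Discard the elements with larger singleton values, and apply
Lemma~\ref{lem:depth}. Round each $\beta_v\in[1/n,1]$ up to a power of
$1/(1+\eps)$. This changes the value by a factor of at most $1+\eps$. The
rounded caps come from a set $R\ni1$ of size $O(\eps^{-1}\log n)$.

Let $\mathcal H_0$ be the convex hull of the coordinate functions. Let
$\mathcal H_{j+1}$ be the convex hull of the functions $\min\{\beta,g\}$, for
$\beta\in R$ and $g\in\mathcal H_j$. The value of the rounded tree is $mg$,
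where $m\le n\lambda$ and $g\in\mathcal H_h$.

Take points $y^1,\dots,y^r$, independent random signs $\chi_k$, and $t>0$.
Consider
\[
 \E\sup_{g\in\mathcal H_j}\exp\Big(t\sum_k\chi_kg(y^k)\Big).
\]
For $j=0$ this is at most $ne^{t^2r/2}$. Taking convex hulls does not
increase it. Neither does composition with a fixed 1-Lipschitz function that
vanishes at zero~\cite[(4.20)]{lt}. So each layer multiplies it by at most
$|R|$. If $\mathcal H_h$ shatters the points with margin $\eta$, then by
Jensen's inequality $e^{t\eta r}\le n|R|^he^{t^2r/2}$. Taking $t=\eta$ gives
$r\le2\eta^{-2}\ln(n|R|^h)$.

Suppose that a class of $[0,1]$-valued functions on a finite set $X$ shatters
at most $r$ points with margin $\eta$. Then it has a uniform $O(\eta)$-cover
whose size has logarithm $O(r\log^2(|X|/\eta))$~\cite{abch}. Take
$\eta=\eps/n$ and $|X|\le2^n$. The record consists of the index of a cover
element, and of $m/\lambda$ to accuracy $\eps$. The total error is
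$O(\eps)f$, and rescaling $\eps$ completes the proof.\qed
\end{proof}

\section{Related Work}\label{sec:related}

Our starting point is the framework of Elboher et al.~\cite{egk}. Other
abstractions use interval weights~\cite{inn}, clustering~\cite{deepabstract},
linear dependencies among neurons~\cite{linna}, or the replacement of neurons
by constants~\cite{narv}. These works establish soundness or error bounds,
and assess the reduction in size experimentally. We know of no earlier bound
for convex networks that is subexponential in $d$ and independent of depth,
width and weights.

In approximation theory, Barron and Klusowski~\cite{bk} and E and
Wojtowytsch~\cite{ew} treat a network as a distribution over paths or as a
tree, as we do. The approximations in~\cite{ew} have mean-square error
relative to the path norm, and size exponential in the depth. Wang et
al.~\cite{wwz} prove width-independent compression under regularity
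assumptions that include bounds on the weights. These results cover
non-convex networks, so they are not implied by ours.

Badanidiyuru et al.~\cite{sketch} showed that coverage functions have
$(1+\eps)$-approximate sketches of polynomial size. For general submodular
functions, sketches of polynomial size must lose a factor of
$\tilde\Omega(n^{1/3})$~\cite{bh}. A single capped sum is known to be within
a constant factor of a coverage function~\cite{devanur}, but applying this
layer by layer gives a bound that grows with the depth.
Theorem~\ref{thm:dsf} removes that dependence.

Several of our tools are borrowed. The levels of Alg.~\ref{alg:merge} follow
the union-by-rank idea from disjoint-set data structures. The sampling in
Theorem~\ref{thm:coarse} is a form of sensitivity sampling~\cite{ls}. The
recursion for $V$ is an optimal stopping problem. Iterated pathwise bounds
for such problems appear in~\cite{cg,gc}, and multiplicative updates
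in~\cite{prophets}. Our threshold argument follows the style of prophet
inequalities. Medians of shifted grids are used in~\cite{lu}. The proof of
Proposition~\ref{prop:log} adapts the survival estimate for critical
branching processes, and the exponential moment bound in
Theorem~\ref{thm:dsf} follows~\cite{grs}.

\section{Conclusion}\label{sec:conclusion}

A convex network has an abstraction of almost polynomial size in its number
of inputs that closes nearly all of the gap left by interval propagation.
This holds regardless of the network's depth, width and weights. With a
logarithmic loss, one hidden layer suffices, and it can be found in
randomized polynomial time.

Several questions remain. We do not know whether the size in
Theorem~\ref{thm:fine} can be made polynomial, or whether that abstraction
can be constructed efficiently. The algorithm of Theorem~\ref{thm:coarse} is
sound with high probability, but it produces no certificate. Finally, our
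bounds concern size in the worst case. We have not measured their effect on
verification time.

\end{document}
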